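\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the Gibbs posterior convergence rate for the minimum clinically important difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum clinically important difference (MCID) is the cutoff on a diagnostic scale that best predicts whether a patient reports a benefit. Syring and Martin derived a convergence rate for its Gibbs posterior from bracketing entropy, a chaining inequality, a decomposition into shells, and a lower bound on the posterior denominator. We give a proof of about one page that uses none of these. The pigeonhole principle selects a reference point beside the MCID, and Kolmogorov's inequality shows that the posterior decays beyond that point. The result is a finite-sample bound, valid for every scaling of the loss. We also show that the margin condition we use is necessary. Hence the proof covers every case in which the original theorem is true, and it exposes one boundary case in which the printed statement needs correcting.

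\smallskip
\emph{Keywords and phrases:} Gibbs posterior; Kolmogorov's inequality; margin condition; posterior convergence rate; reverse martingale.
\end{abstract}

\section{Introduction}
\label{S:intro}

A treatment can produce a measurable change that patients do not notice. The \emph{minimum clinically important difference}, or MCID, is meant to mark the smallest change that they do notice \citep{jaeschke}. \citet{hedayat} expressed it as the threshold that minimizes a misclassification probability. \citet{sm17} combined the corresponding loss with a prior, in the manner of \citet{bissiri}, to form a Gibbs posterior. Their main result, Theorem~2 of that paper, is that this posterior concentrates at the rate $n^{-1/(1+2\gamma)}$, where $\gamma$ describes how quickly the probability of a reported benefit changes near the MCID.

Their proof treats the numerator and denominator of the posterior separately, both normalized at the true MCID. The numerator requires a lower bound on the excess risk, a local bracketing estimate, a maximal inequality that rests on chaining \citep[Corollary~19.35]{vaart}, and a sum over dyadic shells. The denominator requires an upper bound on the excess risk and a version of Lemma~1 of \citet{shen}. Later work has widened the scope of such results; see \citet{syring21} for Youden's cutoff, \citet{ms22} for a review, and \citet{mildner} for a general theory that also uses shells and denominator estimates. The shortest general argument we know is that of \citet{sm23}, which is related to \citet{grunwald} and bounds the numerator by its expectation. As explained in Section~\ref{SS:scale}, its hypothesis fails for the unscaled MCID loss whenever the probability of benefit is continuous.

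The present paper compares the posterior with its value at a point $u$ slightly to one side of the MCID, instead of at the MCID itself. This has two benefits. First, there is a whole interval of candidates for $u$, and a probability density cannot be large on all of them. That observation replaces the denominator bound. Second, every outcome beyond $u$ is biased in the same direction by at least a fixed amount, so one martingale controls the entire half-line. That replaces the risk bounds, the entropy, the chaining and the shells.

The probabilistic ingredients are old. The ratio of an empirical distribution function to its mean is a classical reverse martingale \citep[e.g.,][]{shorack}. \citet{ghl} used martingales of this kind to localize an argmax in their study of the Grenander estimator, which is the closest precedent we know for our Lemma~\ref{lem:drift}. The analogue for partial sums is the inequality of \citet{hajek}. Coupling binary variables through common uniforms is standard. Averaging over a set of nearby parameter values, as we do to select $u$, is familiar in Bayesian asymptotics \citep[e.g.,][]{birge}. Our contribution is the off-center reference point, which makes these tools sufficient.

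Section~\ref{S:mcid} fixes notation and compares our assumptions with the original ones. Section~\ref{S:bayes} states the rate theorem, its consequences and a converse, and Section~\ref{S:discuss} concludes. The complete proof of the rate theorem consists of Lemma~\ref{lem:drift} in Appendix~\ref{SS:prelim} and the argument immediately after it.

\section{Minimum clinically important difference}
\label{S:mcid}

\subsection{Notation and definitions}

The data are independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of a pair $(X,Y)$. The diagnostic measure $X$ has a Lebesgue density $p$, the reported outcome $Y$ is $\pm1$, and $\eta(x)=P(Y=1\mid X=x)$. We write $P$ and $E$ for probability and expectation over the data, and $s\wedge t=\min(s,t)$. With the convention $\sign(0)=1$, the loss, risk and empirical risk are
\[
\ell_\theta(x,y)=\tfrac12\{1-y\,\sign(x-\theta)\},\qquad
R(\theta)=E\ell_\theta(X,Y),\qquad
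R_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(X_i,Y_i).
\]
The MCID $\theta^\star$ is the minimizer of $R$. Moving the threshold affects only the observations that it passes, so
\begin{equation}
\label{eq:increment}
R_n(\theta)-R_n(u)=\frac1n\sum_{i=1}^nY_i\,1\{u\le X_i<\theta\},\qquad u<\theta.
\end{equation}

\begin{assumption}
\label{asp:one}
In some neighborhood of $\theta^\star$, $p$ lies between two positive constants.
\end{assumption}

\begin{assumption}
\label{asp:two}
For some $c>0$ and $\gamma\ge0$, and all small $\eps>0$,
\begin{equation}
\label{eq:margin}
\eta\le\tfrac12-c\eps^\gamma\ \text{ on }(-\infty,\theta^\star-\eps],
\qquad
\eta\ge\tfrac12+c\eps^\gamma\ \text{ on }[\theta^\star+\eps,\infty).
\end{equation}
\end{assumption}

\subsection{On the form of the margin condition}
\label{SS:margin}

Assumption~\ref{asp:one} is that of \citet{sm17} with continuity dropped. In place of Assumption~\ref{asp:two}, they take $\eta$ to be non-decreasing and upper semi-continuous, hence right-continuous, with
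\begin{equation}
\label{eq:printed}
|\eta(\theta^\star\pm\eps)-\eta(\theta^\star)|>c\eps^\gamma
\quad\text{for both signs and all small }\eps>0.
\end{equation}
In their setting $\eta(\theta^\star-)\le\frac12\le\eta(\theta^\star)$, because $\theta^\star$ minimizes $R$. So \eqref{eq:printed} and monotonicity always give the right half of \eqref{eq:margin}. They also give the left half if $\eta(\theta^\star)=\frac12$. If $\eta(\theta^\star-)<\frac12$, the left half holds with the constant $\frac12-\eta(\theta^\star-)$. Thus their assumption implies ours, with the same $\gamma$, except possibly when
\begin{equation}
\label{eq:corner}
\eta(\theta^\star-)=\tfrac12<\eta(\theta^\star).
\end{equation}
In case \eqref{eq:corner}, condition \eqref{eq:printed} does not limit how flat $\eta$ is on the left. Section~\ref{SS:necessary} shows that if \eqref{eq:margin} then fails, so does the conclusion of their theorem. Nothing is lost, therefore, by working with \eqref{eq:margin}.

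Assumption~\ref{asp:two} also includes a jump of $\eta$ across $\frac12$, with $\gamma=0$. The original paper intends to cover this case, although right-continuity rules out $\gamma=0$ in \eqref{eq:printed}.

\section{The Gibbs posterior for MCID}
\label{S:bayes}

\subsection{Posterior construction}

Given a prior distribution $\Pi$ and a scale $\omega>0$, the Gibbs posterior is
\[
\Pi_n(d\theta)=f_n(\theta)\,\Pi(d\theta),\qquad
f_n(\theta)=\frac{e^{-\omega nR_n(\theta)}}{\int e^{-\omega nR_n(t)}\,\Pi(dt)}.
\]
The original theorem concerns $\omega=1$. It assumes a prior density that is continuous and positive near $\theta^\star$, which implies the following.

\begin{assumption}
\label{asp:three}
$\Pi$ has a Lebesgue density $\pi$ that lies between two positive constants in some neighborhood of $\theta^\star$.
\end{assumption}

\subsection{Posterior convergence rates}
\label{SS:rates}

Write $r=(1+2\gamma)^{-1}$. The second assertion below is the conclusion of Theorem~2 in \citet{sm17}.

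\begin{theorem}
\label{thm:rate}
Suppose Assumptions~\ref{asp:one}--\ref{asp:three} hold. There are constants $C,\rho>0$ such that, for all $n\ge1$, $\omega>0$ and $0<\delta\le\rho/3$,
\begin{equation}
\label{eq:bound}
E\,\Pi_n(|\theta-\theta^\star|>3\delta)\le\frac{C}{n\delta^{1+2\gamma}}+\frac{C}{\omega n\delta^{1+\gamma}}.
\end{equation}
In particular, for $\omega=1$,
\begin{equation}
\label{eq:rate}
\Pi_n(|\theta-\theta^\star|>a_nn^{-r})=o_P(1)\quad\text{for every sequence }a_n\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{proofs:rates}.
\end{proof}

The same argument gives the two point-estimation results of that paper, its Theorem~1 and Corollary~1.

\begin{corollary}
\label{crl:point}
Under Assumptions~\ref{asp:one}--\ref{asp:two}, any minimizer of $R_n$ is $\theta^\star+O_P(n^{-r})$. If also Assumption~\ref{asp:three} holds, $\int|\theta|\,\Pi(d\theta)<\infty$ and $\omega=1$, then so is the posterior mean.
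\end{corollary}

\begin{proof}
Given in Appendix~\ref{proofs:rates}.
\end{proof}

\subsection{On scaling the loss function}
\label{SS:scale}

The two denominators in \eqref{eq:bound} equal $(n^r\delta)^{1+2\gamma}$ and $\omega n^{\gamma r}(n^r\delta)^{1+\gamma}$. Hence \eqref{eq:rate} holds for any deterministic scales $\omega_n$ with $\liminf\omega_nn^{\gamma r}>0$. This contains Lemma~1 of \citet{sm17} and adds the endpoint $\omega_n=n^{-\gamma r}$.

The scale also explains why the moment argument of \citet{sm23} does not give Theorem~\ref{thm:rate}. Its Condition~1 requires $Ee^{-\omega(\ell_\theta-\ell_{\theta^\star})}<1$ outside a shrinking neighborhood of $\theta^\star$. For $\theta>\theta^\star$, however,
\[
Ee^{-\omega(\ell_\theta-\ell_{\theta^\star})}
=1+\int_{\theta^\star}^\theta\bigl[\eta(x)e^{-\omega}+\{1-\eta(x)\}e^{\omega}-1\bigr]\,p(x)\,dx.
\]
If $\eta$ is continuous at $\theta^\star$, the bracket tends to $\cosh\omega-1>0$ there, so the condition fails for every fixed $\omega$.

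\subsection{On necessity of the margin condition}
\label{SS:necessary}

The next result is not used in proving Theorem~\ref{thm:rate}. Its purpose is to confirm that no true case of the original statement has been left out.

\begin{proposition}
\label{prop:necessary}
Let Assumptions~\ref{asp:one} and \ref{asp:three} hold, let $\eta$ be non-decreasing, and take $\omega=1$. If \eqref{eq:rate} holds with $r=(1+2\gamma)^{-1}$ for some $\gamma\ge0$, then Assumption~\ref{asp:two} holds with that $\gamma$.
\end{proposition}

\begin{proof}
Given in Appendix~\ref{proofs:necessary}.
\end{proof}

For an example of case \eqref{eq:corner}, let $X$ and the prior be uniform on $[-1,1]$. Take $\eta(x)=(1-x^2)/2$ on $[-1,0)$ and $\eta(x)=(3+x)/4$ on $[0,1]$. Then $\theta^\star=0$ and the original assumptions hold with $\gamma=1$, but \eqref{eq:margin} requires $\gamma\ge2$. By Proposition~\ref{prop:necessary} the rate $n^{-1/3}$ fails, while Theorem~\ref{thm:rate} gives the rate $n^{-1/5}$.

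\section{Conclusion}
\label{S:discuss}

The Gibbs posterior rate for the MCID follows from the pigeonhole principle and Kolmogorov's inequality. For monotone $\eta$, and under Assumptions~\ref{asp:one} and \ref{asp:three}, it holds exactly when \eqref{eq:margin} does. The martingale exists because the intervals $[u,\theta)$ are nested, so the proof does not directly extend to an MCID that depends on covariates. The selection of the reference point uses no ordering and may be useful for other Gibbs posteriors.

\appendix

\section{Technical details and proofs}

\subsection{Preliminary results}
\label{SS:prelim}

Kolmogorov's inequality states that a square-integrable martingale $M_1,\ldots,M_k$ with mean $\mu$ satisfies
\[
P\bigl(\max_j|M_j-\mu|>h\bigr)\le\var(M_k)/h^2,\qquad h>0.
\]
To see this, let $A_j$ be the event that the first exceedance occurs at $j$, and sum the inequalities $E\{(M_k-\mu)^21_{A_j}\}\ge E\{(M_j-\mu)^21_{A_j}\}\ge h^2P(A_j)$.

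\begin{lemma}
\label{lem:drift}
Suppose $\eta\ge\frac12+h$ on $[u,\infty)$, where $h>0$. Put $m(\theta)=P(u\le X<\theta)$ and fix $v$ with $m(v)>0$. Then, with probability at least $1-\{nh^2m(v)\}^{-1}$,
\[
R_n(\theta)-R_n(u)\ge h\,m(\theta)\quad\text{for all }\theta\ge v.
\]
\end{lemma}

\begin{proof}
We may generate the outcomes as $Y_i=\sign\{\eta(X_i)-U_i\}$, where the $U_i$ are independent uniforms on $(0,1)$, independent of the $X$'s. The signs $Z_i=\sign(\frac12+h-U_i)$ are independent of the $X$'s, have mean $2h$, and satisfy $Z_i\le Y_i$ whenever $X_i\ge u$. By \eqref{eq:increment}, for $\theta\ge v$,
\[
\frac{R_n(\theta)-R_n(u)}{m(\theta)}\ \ge\ M(\theta):=\frac1{n\,m(\theta)}\sum_{i=1}^nZ_i\,1\{u\le X_i<\theta\}.
\]

Let $\mathcal F_\theta$ be generated by all the $Z_i$ and all the indicators $1\{u\le X_i<t\}$ with $t\ge\theta$. These $\sigma$-fields grow as $\theta$ decreases. If $X_i\in[u,\theta)$, then $\mathcal F_\theta$ reveals nothing more about $X_i$, which therefore lies in $[u,v)$ with conditional probability $m(v)/m(\theta)$. Otherwise $X_i$ is not in $[u,v)$. Hence
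\[
E\{M(v)\mid\mathcal F_\theta\}=M(\theta),
\]
so $M$ is a martingale as $\theta$ decreases to $v$. Its last value $M(v)$ has mean $2h$ and variance at most $\{n\,m(v)\}^{-1}$. Kolmogorov's inequality gives
\[
P\Bigl\{\inf_{\theta\ge v}M(\theta)<h\Bigr\}\le\frac1{nh^2m(v)},
\]
first for $\theta$ in a finite set, then for a countable dense set containing $v$, and then for all $\theta\ge v$ by left-continuity of $M$.
\end{proof}

\subsection{Proofs from Section~\ref{SS:rates}}
\label{proofs:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\theta^\star=0$. Fix $\rho\in(0,1]$ and $0<b\le B<\infty$ such that $p$ and $\pi$ take values in $[b,B]$ on $[-\rho,\rho]$, and \eqref{eq:margin} holds for $\eps\le\rho$. Given $0<\delta\le\rho/3$, put $h=c\delta^\gamma$ and $\kappa=\omega nhb/3$.

Since $\int Ef_n(u)\,\Pi(du)=1$ and $\Pi([\delta,2\delta])\ge b\delta$, there is a non-random $u\in[\delta,2\delta]$ with
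\begin{equation}
\label{eq:pigeon}
Ef_n(u)\le\frac1{b\delta}.
\end{equation}
Apply Lemma~\ref{lem:drift} with this $u$ and $v=3\delta$. For $\theta\ge3\delta$ we have $m(\theta)\ge b\{(\theta\wedge\rho)-2\delta\}\ge b(\theta\wedge\rho)/3$. So, outside an event of probability at most $(nh^2b\delta)^{-1}$,
\begin{equation}
\label{eq:decay}
f_n(\theta)=f_n(u)\,e^{-\omega n\{R_n(\theta)-R_n(u)\}}\le f_n(u)\,e^{-\kappa(\theta\wedge\rho)}
\quad\text{for all }\theta\ge3\delta.
\end{equation}
The last factor satisfies
\[
\int_0^\infty e^{-\kappa(\theta\wedge\rho)}\,\Pi(d\theta)\le\frac B\kappa+e^{-\kappa\rho}\le\frac{B+\rho^{-1}}{\kappa}.
\]
On the exceptional event, bound $\Pi_n(\theta>3\delta)$ by $1$. Elsewhere, integrate \eqref{eq:decay} against $\Pi$. Taking expectations and using \eqref{eq:pigeon} gives
\[
E\,\Pi_n(\theta>3\delta)\le\frac1{nh^2b\delta}+\frac{B+\rho^{-1}}{b\delta\kappa}
=\frac1{bc^2\,n\delta^{1+2\gamma}}+\frac{3(B+\rho^{-1})}{b^2c\,\omega n\delta^{1+\gamma}}.
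\]

The reflection $(x,y,\theta)\mapsto(-x,-y,-\theta)$ preserves the assumptions. It also preserves the empirical risk except at the data points, which form a $\Pi$-null set. So the same bound holds for $\{\theta<-3\delta\}$, which proves \eqref{eq:bound}.

For \eqref{eq:rate}, take $\omega=1$ and $3\delta=(a_nn^{-r})\wedge\rho$. Then $n\delta^{1+\gamma}\ge n\delta^{1+2\gamma}\to\infty$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:point}]
Keep the notation above and take $\delta=an^{-r}$, with $a$ fixed and $n$ large. By Lemma~\ref{lem:drift} with $u=\delta$ and $v=2\delta$, the probability that $R_n$ has a minimizer above $2\delta$ is at most $(bc^2a^{1+2\gamma})^{-1}$. Reflection gives the same bound below $-2\delta$; the data points cause no difficulty, because the set of minimizers is a union of non-degenerate intervals. Letting $a\to\infty$ proves the first claim.

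For the second, put $\mu=\int|\theta|\,\Pi(d\theta)$. Since $e^{-x}\le x^{-2}$ for $x>0$,
\[
\int_0^\infty\theta e^{-\kappa(\theta\wedge\rho)}\,\Pi(d\theta)\le\frac B{\kappa^2}+\mu e^{-\kappa\rho}\le\frac{B+\mu\rho^{-2}}{\kappa^2}.
\]
So \eqref{eq:pigeon}, \eqref{eq:decay} and Markov's inequality give
\[
P\Bigl\{\int_{3\delta}^\infty\theta\,\Pi_n(d\theta)>\delta\Bigr\}
\le\frac1{bc^2a^{1+2\gamma}}+\frac{B+\mu\rho^{-2}}{b(\kappa\delta)^2},
\]
where $\kappa\delta\ge bc\,a^{1+\gamma}/3$. The left tail is symmetric. Hence the probability that the posterior mean exceeds $5an^{-r}$ in absolute value has a $\limsup$ in $n$ that tends to $0$ as $a\to\infty$.
\end{proof}

\subsection{Proofs from Section~\ref{SS:necessary}}
\label{proofs:necessary}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Take $\theta^\star=0$, and let $p$ and $\pi$ take values in $[b,B]$ near $0$. Since $\eta$ is monotone and $0$ minimizes $R$, we have $\eta\le\frac12$ to the left of $0$ and $\eta\ge\frac12$ to the right. Suppose Assumption~\ref{asp:two} fails. After a reflection if needed, there is a sequence $\eps\downarrow0$ along which $h:=\frac12-\eta(-\eps)=o(\eps^\gamma)$. Choose corresponding sample sizes $n\to\infty$ such that
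\[
n\eps^{1+2\gamma}\to\infty\quad\text{and}\quad n\eps h^2\to0.
\]
For instance, take $n=\lceil\eps^{-1-2\gamma}/(h\eps^{-\gamma}+\eps)\rceil$ and pass to a subsequence on which $n$ increases.

Let $F(x)=\int_0^xp(t)\,dt$ and $q=-F(-\eps)/3$, so that $b\eps\le3q\le B\eps$. The intervals $A=\{-3q<F<-q\}$ and $A'=\{|F|<q\}$ are adjacent, have equal probability under $p$, and shrink to $0$. Define
\[
Q=\int_{A'}e^{-nR_n}\,dF\Big/\int_Ae^{-nR_n}\,dF.
\]
Observations outside $I=A\cup A'$ almost surely contribute a common factor, which cancels. We claim that $P(Q\le1)\ge\frac12-o(1)$.

First suppose that $\eta$ is replaced by $\frac12$ on $I$. Reflect the observations in $I$ about the common endpoint of $A$ and $A'$, on the $F$ scale, and reverse their outcomes. This preserves the law of the data and turns $Q$ into $1/Q$. So $Q\le1$ has probability at least $\frac12$.

Next replace $\frac12$ by $\frac12-h$ on $I$. The likelihood ratio for one observation is $1-2hY1_I(X)$. The $\chi^2$ divergence between the two sample laws is therefore $(1+16qh^2)^n-1\to0$, so the probability changes by $o(1)$.

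Finally, the true $\eta$ is at least $\frac12-h$ on $I$, so the true sample can be obtained by changing some outcomes from $-1$ to $1$. Each change multiplies $e^{-nR_n(\theta)}$ by $e^{\sign(X_i-\theta)}$, which is non-increasing in $\theta$ and so cannot increase $Q$. This proves the claim.

On $\{Q\le1\}$ we have $\Pi_n(A')\le K\,\Pi_n(A)$ with $K=(B/b)^2$, and thus $\Pi_n(A')\le K/(1+K)$. But $A'$ contains $\{|\theta|\le b\eps/(4B)\}$, and $n^r\eps\to\infty$. So \eqref{eq:rate} fails for any diverging sequence with $a_n=b\,n^r\eps/(4B)$ at the chosen sample sizes.
\end{proof}

\end{document}
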